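\documentclass[sigconf,nonacm]{acmart}

\usepackage{mathtools}
\usepackage[linesnumbered,noend,boxruled,noline]{algorithm2e}

\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newtheorem{problem}{Problem}
\newcommand{\users}{{\mathcal U}}
\newcommand{\groups}{{\mathcal C}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\rats}{{\mathbb Q}}
\newcommand{\ind}[1]{{\mathbf 1}[#1]}
\DeclareMathOperator*{\expect}{\mathbb{E}}
\DeclareMathOperator{\cnt}{cnt}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\post}{post}
\DeclareMathOperator{\rootpath}{path}

\begin{document}
\title{Maxmin-Fair Ranking with Overlapping Groups: Exact Individual Fairness at Logarithmic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study lotteries over rankings in which every outcome must represent the protected groups fairly in every prefix, and each individual may belong to as many as $\Delta$ groups.
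We prove that any lottery meeting lower and upper quotas \emph{on average} can be replaced by one that gives every individual \emph{exactly} the same expected exposure, and in which \emph{every} ranking meets the top-$k$ quotas up to an additive $O(\sqrt{\Delta}\log 2k)$, for all $k$.
The new lottery uses at most $n$ rankings of the $n$ individuals and is found in expected polynomial time.
This extends maxmin-fair ranking from disjoint groups to arbitrary ones, with no loss to any individual.
For bounded $\Delta$ the violation is optimal up to a doubly logarithmic factor: $\Omega(\log n/\log\log n)$ can be unavoidable when $\Delta=3$, and when $\Delta=6$ it is NP-hard to avoid even if some ranking meets all the quotas.
\end{abstract}

\maketitle \sloppy

\section{Introduction}\label{sec:intro}

A ranking of people distributes a scarce good, because the first positions receive most of the attention, interviews or offers. Two demands are commonly placed on it. \emph{Group fairness} asks that the top $k$ positions contain neither too few nor too many members of each protected group. \emph{Individual fairness} asks that the cost of these quotas should not fall on a few unlucky candidates.

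Garc\'ia-Soriano and Bonchi~\cite{GB21} showed how to meet both demands with a lottery. Every ranking that their lottery can draw obeys the quotas, and the expected satisfaction of the worst-off individuals is as high as possible. Their algorithm for ranking needs the groups to be disjoint. But a person has a gender, an age and an ethnicity at the same time, and quotas are often set for each attribute. With three groups per person, it is already NP-hard to decide whether any ranking obeys the quotas~\cite{CSV18}. Even natural quotas can conflict.

\begin{example}\label{ex:1}
Four candidates have three binary attributes, with values $000$, $011$, $101$ and $110$. We ask that the top two positions contain both values of each attribute. Any two candidates agree on some attribute, so no ranking does this. A uniformly random ranking does it on average.
\end{example}

Meeting quotas on average is easy for any family of groups. One solves a linear program for the probabilities $P_{ui}$ that individual $u$ gets position $i$, and writes $P$ as a mixture of rankings~\cite{SJ18}. The ranking that is drawn, however, may be very unfair.

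\begin{example}\label{ex:2}
Take the groups $\{u_1,u_2,u_3\}$ and $\{u_4,u_5,u_6\}$, and toss a fair coin between
\[
\langle u_1,u_2,u_3,u_4,u_5,u_6\rangle,\qquad \langle u_6,u_4,u_5,u_1,u_2,u_3\rangle .
\]
Every prefix is balanced on average, yet one group always takes the whole top half. The individual--position pairs of positive probability form a single cycle, so no other lottery has the same matrix $P$. With $n$ individuals, the same pattern misses the average by $n/4$.
\end{example}

\spara{Preserving exposure.}
In the model of~\cite{GB21}, an individual's satisfaction depends on $P$ only through her expected \emph{exposure} $\sum_i P_{ui}f(i)$, where $f(i)$ is the value of position $i$. Keeping these $n$ numbers leaves much more freedom than keeping $P$.

\begin{example}\label{ex:3}
In Example~\ref{ex:2}, let $f(i)=6-i$. A fair coin between
\[
\langle u_1,u_6,u_3,u_4,u_5,u_2\rangle,\qquad \langle u_2,u_4,u_5,u_1,u_6,u_3\rangle
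\]
gives everybody the same expected exposure as before. Now each group has $\lfloor k/2\rfloor$ or $\lceil k/2\rceil$ members in the top $k$ of both rankings.
\end{example}

We show that such a replacement always exists, for any groups and any non-increasing $f$, if a logarithmic error in the group counts is allowed. We also show that a nearly logarithmic error must be allowed.

\spara{Implications.}
A designer can optimize any criterion of the expected exposures while imposing the quotas only on average. Our algorithm then turns the solution into a list of at most $n$ rankings with probabilities, on which anyone can check both guarantees. The error bound for the top $k$ depends neither on the number of candidates nor on the number of groups. If the average counts clear the quotas by this margin, every listed ranking obeys them exactly.

\spara{Paper contributions and roadmap.}
Let $\Delta$ be the largest number of groups to which one individual belongs.
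\begin{itemize}
\item Our main result preserves all expected exposures exactly, while keeping every group's top-$k$ count within $O(\sqrt\Delta\log 2k)$ of its original average (Theorem~\ref{thm:main}). It yields a lottery that is at least as good, in the maxmin order, as every lottery that obeys the quotas (Corollary~\ref{cor:maxmin}).
\item The proof rests on a rounding theorem that loses nothing in any Monge objective (Section~\ref{sec:algorithm}). For the constrained ranking problem of Celis et al.~\cite{CSV18} with such objectives, it gives optimal utility with the same additive violation (Corollary~\ref{cor:utility}).
\item We prove that violation $\Omega(\log n/\log\log n)$ is necessary when $\Delta=3$, and that the exponent of $\Delta$ cannot be lowered. For $\Delta=6$, the same violation is NP-hard to avoid on instances whose quotas can be met exactly (Section~\ref{sec:lower}).
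\end{itemize}

\section{Related work}\label{sec:related}

The closest work is~\cite{GB21}, which reduces maxmin fairness to exact weighted optimization over the valid solutions. For overlapping groups that optimization is NP-hard. We use the same ellipsoid technique, but our oracle only has to match a given fractional solution.

Celis, Straszak and Vishnoi~\cite{CSV18} maximize the utility of one ranking under prefix quotas. They give exact algorithms for disjoint groups and for a constant number of membership patterns. For general groups they obtain a $(\Delta+2)$-approximation that may exceed quotas by a factor of two. It allows arbitrary non-negative utilities, but only upper quotas, and it needs an abundance assumption on the items. Mehrotra and Vishnoi~\cite{MV22} handle overlapping, noisy groups by dependent rounding, with top-$k$ errors of order $\sqrt k$ up to logarithms. Gorantla et al.~\cite{GMDL23} sample individually fair rankings that always meet the quotas. Their groups are laminar (nested or disjoint), and their constraints apply to disjoint blocks of positions. Ando and Yokoi~\cite{AY26} treat prefix constraints that form a flag matroid. Kletti et al.~\cite{KRL22} implement a feasible exposure vector with $n$ rankings when there are no quotas on the outcomes.

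For unordered selection, Flanigan et al.~\cite{FGGP20} preserve selection probabilities with a small additive violation, by a Beck--Fiala argument. The recent proof of the Koml\'os conjecture~\cite{GFL26} bounds the discrepancy of a set system of degree $\Delta$ by $O(\sqrt\Delta)$. Our lower bound shows that for rankings no bound in terms of $\Delta$ alone is possible.

We borrow several ideas from discrepancy theory. Lemma~\ref{lem:lists} is essentially the bound of Spencer, Srinivasan and Tetali for permutations~\cite{SST01}, made constructive by~\cite{LM15}. Rounding one binary digit at a time comes from~\cite{LSV86}. Our lower bounds build on Hoffman's example of paths and sibling sets in a tree (see~\cite{Mat13}), and one of them uses a growth argument for squared norms like that in~\cite{BJMSS22}. These tools give each individual a tentative position, but several individuals may get the same one. Our main new step resolves these collisions with no loss in the objective (Lemmas~\ref{lem:repair} and~\ref{lem:half}). This is what makes the individual guarantee exact.

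\section{Fair Ranking with Overlapping Groups}\label{sec:problem}

\subsection{Framework}

Let $\users$ be a set of $n$ individuals and $\groups$ a family of subsets of $\users$, called groups. Each individual lies in at most $\Delta\ge1$ groups. A \emph{ranking} is a bijection $r:\users\to[n]$. A \emph{fractional ranking} is a doubly stochastic matrix $P$ indexed by $\users\times[n]$. We identify a ranking with its permutation matrix, and write
\[
P_u(k)=\sum_{i\le k}P_{ui},\qquad \cnt_P(C,k)=\sum_{u\in C}P_u(k).
\]
Given integer quotas $\lo(C,k)$ and $\hi(C,k)$, we call $P$ \emph{valid} if
\begin{equation}\label{eq:quotas}
\lo(C,k)\le \cnt_P(C,k)\le \hi(C,k)\quad \forall C\in\groups,\ k\in[n].
\end{equation}
The \emph{violation} of a quota is the additive amount by which it fails. A distribution $F$ over rankings is \emph{valid on average} if the matrix $P_{ui}=\Pr_{r\sim F}[r(u)=i]$ is valid. Every distribution over valid rankings is valid on average.

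Following~\cite{GB21}, we are given a non-increasing exposure function $f:[n]\to\rats$ and a merit function $g:\users\to\rats$. The expected satisfaction of $u$ is
\[
F[u]=\expect_{r\sim F}[f(r(u))]-g(u).
\]
Let $F{\uparrow}$ list these numbers from smallest to largest. Maxmin fairness asks for $F{\uparrow}$ to be as large as possible in the lexicographic order $\succeq$.

\begin{problem}[Maxmin-fair ranking with overlapping groups]\label{prob:main}
Assume that some distribution is valid on average. Find a distribution $F$ such that $F{\uparrow}\succeq F'{\uparrow}$ for every $F'$ that is valid on average, and such that all rankings in the support of $F$ have small violation.
\end{problem}

All input numbers are rational, and $\log$ has base two.

\subsection{Guarantees}

In the next definition, $c$ is an absolute constant, fixed by the proof of Theorem~\ref{thm:round}.

\begin{definition}
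A ranking $r$ \emph{tracks} a fractional ranking $P$ if
\[
|\cnt_r(C,k)-\cnt_P(C,k)|\le c\sqrt\Delta\,\log(2k)\quad \forall C\in\groups,\ k\in[n].
\]
When $\Delta=1$ we also require the left side to be less than $1$.
\end{definition}

\begin{theorem}[Exact exposure]\label{thm:main}
For every fractional ranking $P$ and every non-increasing $f$, there is a distribution $F$ on at most $n$ rankings, each of which tracks $P$, such that
\[
\expect_{r\sim F}[f(r(u))]=\sum_{i=1}^n P_{ui}f(i)\qquad\text{for all }u\in\users .
\]
It can be computed in expected polynomial time.
\end{theorem}

\begin{corollary}\label{cor:maxmin}
Problem~\ref{prob:main} can be solved in expected polynomial time, with violation at most $c\sqrt\Delta\log(2k)$ for every top-$k$ quota. When $\Delta=1$ there is no violation.
\end{corollary}
\begin{proof}
The sum of the $j$ smallest entries of a vector $v$ equals $\max_t\,\bigl(jt-\sum_u\max\{0,t-v_u\}\bigr)$. Maximizing these sums of satisfactions for $j=1,\dots,n$ in turn, subject to~\eqref{eq:quotas}, is therefore a lexicographic linear program of polynomial size in $P$. Apply Theorem~\ref{thm:main} to its solution. For $\Delta=1$, a violation is an integer smaller than $1$.
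\end{proof}

\section{Algorithm}\label{sec:algorithm}

We derive Theorem~\ref{thm:main} from a statement about a single ranking. For $W:\users\times[n]\to\rats$, put $W(P)=\sum_{u,i}W(u,i)P_{ui}$ and $w_k(u)=W(u,k)-W(u,k+1)$. Summation by parts gives
\begin{equation}\label{eq:parts}
W(P)=\sum_{u}W(u,n)+\sum_{k<n}\sum_u w_k(u)P_u(k).
\end{equation}

\begin{definition}
$W$ is \emph{Monge} if it comes with a linear order on $\users$, the \emph{priority order}, along which every $w_k$ is non-increasing.
\end{definition}

For example, $W(u,i)=\omega_u f(i)$ is Monge for any weights $\omega_u$, of any sign, if we order the individuals by decreasing weight.

\begin{theorem}[Lossless rounding]\label{thm:round}
Given a fractional ranking $P$ and a Monge $W$, one can find in expected polynomial time a ranking $r$ that tracks $P$ and satisfies $W(r)\ge W(P)$.
\end{theorem}

Rounding a valid $P$ that maximizes $W$ gives the following.

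\begin{corollary}\label{cor:utility}
Let $W$ be Monge, and suppose that a valid fractional ranking exists. In expected polynomial time one can find a ranking whose utility is at least that of every valid fractional ranking, and whose top-$k$ violations are at most $c\sqrt\Delta\log(2k)$. When $\Delta=1$ this ranking is valid.
\end{corollary}

The last sentence says that the linear relaxation is exact for disjoint groups with two-sided quotas. Celis et al.~\cite{CSV18} proved this for upper quotas and asked about the two-sided case.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $z=(\sum_iP_{ui}f(i))_u$, and for a ranking $r$ let $z^r=(f(r(u)))_u$. Consider the following system in $\omega\in\reals^\users$:
\begin{equation}\label{eq:dual}
\langle \omega,\,z-z^r\rangle\ge1\qquad\text{for all $r$ that track $P$}.
\end{equation}
Its inequalities have polynomial encoding length. Given any rational $\omega$, Theorem~\ref{thm:round} with $W(u,i)=\omega_uf(i)$ returns a ranking whose inequality $\omega$ violates. With this separation routine, the ellipsoid method~\cite{GLS88} declares~\eqref{eq:dual} infeasible after polynomially many calls.

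Let $R$ be the set of rankings returned. The same run is a correct run on the subsystem indexed by $R$, so this subsystem is also infeasible. Hence $z$ lies in the convex hull of $\{z^r:r\in R\}$, since otherwise a suitably scaled separating vector would solve the subsystem.

Now compute a basic solution of
\[
\sum_{r\in R}p_rz^r=z,\qquad \sum_{r\in R}p_r=1,\qquad p\ge0 .
\]
All the $z^r$ have the same coordinate sum, so these equations have rank at most $n$. Thus at most $n$ of the $p_r$ are positive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}

We need three tools. The first merges orderings of disjoint classes into one ranking.

\begin{lemma}[Merging]\label{lem:merge}
Let $P$ be a fractional ranking. Partition $\users$ into classes, and fix an ordering of each class. If $u$ is the $j$-th member of class $J$, put
\[
P'_u(k)=\min\{1,\max\{0,\cnt_P(J,k)-j+1\}\}.
\]
This defines a fractional ranking $P'$. For any $W$, one can find in polynomial time a ranking $r$ with $W(r)\ge W(P')$ such that, for all $J$ and $k$, the members of $J$ in the top $k$ are its first $\lfloor\cnt_P(J,k)\rfloor$ or its first $\lceil\cnt_P(J,k)\rceil$.
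\end{lemma}
\begin{proof}
As $k$ goes from $0$ to $n$, $P'_u(k)$ rises monotonically from $0$ to $1$. Its sum over $u\in J$ is $\cnt_P(J,k)$, so its sum over $\users$ is $k$. Hence $P'$ is doubly stochastic. Let $r$ be a perfect matching of maximum weight in the support of $P'$. By Birkhoff's theorem, $W(r)\ge W(P')$. Finally, $P'_u(k)=1$ forces $r(u)\le k$, and $P'_u(k)=0$ forces $r(u)>k$.
\end{proof}

The second tool is a discrepancy bound, proved in Appendix~\ref{app:lists}. A \emph{list} is a sequence of distinct elements.

\begin{lemma}\label{lem:lists}
Suppose that each of $M$ elements occurs in at most $t\ge1$ of some given lists. In expected polynomial time one can give each element a sign $\pm1$ so that every prefix of every list has a sum of absolute value at most $c_0\sqrt t\log(2M)$. Here $c_0$ is an absolute constant.
\end{lemma}

The third tool changes each prefix of an ordering by a few swaps, so that it becomes at least as good as all the old prefixes of nearby lengths. We write $w(X)=\sum_{u\in X}w(u)$.

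\begin{lemma}[Repair]\label{lem:repair}
Let $J$ be a set of $M$ elements with a priority order. Let $\Pi_0\subset\dots\subset\Pi_M$ be the prefixes of any ordering of $J$, and let $d\ge0$ be an integer. One can compute in polynomial time an ordering of $J$ whose prefixes $T_0\subset\dots\subset T_M$ satisfy the following for all $j$.
\begin{enumerate}
\item[(a)] $|T_j\setminus\Pi_j|\le d$.
\item[(b)] Let $w:J\to\reals$ be non-increasing along the priority order. Suppose that at least $j$ elements have $w\ge0$ and at most $j$ have $w>0$. Then $w(T_j)\ge w(\Pi_i)$ whenever $|i-j|\le d$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, ``best'' means earliest in the priority order. Let $A_j$ consist of $\Pi_j$ and the $d$ best elements outside $\Pi_j$, or all of them if there are fewer. Let $T_j$ be the $j$ best elements of $A_j$. Then (a) holds.

An element among the $d$ best outside $\Pi_j$ either lies in $\Pi_{j+1}$ or is among the $d$ best outside $\Pi_{j+1}$. So $A_j\subseteq A_{j+1}$. Since $|A_{j+1}|\le|A_j|+1$, the $j$ best elements of $A_j$ are among the $j+1$ best of $A_{j+1}$. Thus $T_j\subset T_{j+1}$, and these sets are the prefixes of an ordering.

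For (b), we first turn $\Pi_i$ into a set $Y$ of size $j$. If $i\le j$, at least $j-i$ elements outside $\Pi_i$ have $w\ge0$, and we add $j-i$ of them. If $i>j$, at least $i-j$ elements of $\Pi_i$ have $w\le0$, and we delete $i-j$ of them. In both cases $w(Y)\ge w(\Pi_i)$ and $|Y\setminus\Pi_j|\le|i-j|\le d$.

Replace $Y\setminus\Pi_j$ by equally many best elements outside $\Pi_j$. The weight does not decrease, and the result is a $j$-element subset of $A_j$. Among such subsets, $T_j$ has the largest weight.
\end{proof}

We now round a matrix with entries in $\{0,\frac12,1\}$. Lemma~\ref{lem:lists} gives tentative top-$k$ sets whose sizes are slightly wrong. Before choosing the signs, we fix a price $\theta_k$ for a place in the top $k$. One of two opposite signings then has non-negative gain net of these prices. Lemma~\ref{lem:repair} corrects all the sizes at once without reducing the net gain.

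\begin{lemma}\label{lem:half}
Let $P$ be a fractional ranking with entries in $\{0,\frac12,1\}$, and let $W$ be Monge. In expected polynomial time one can find a ranking $r$ with $W(r)\ge W(P)$ and
\[
|\cnt_r(C,k)-\cnt_P(C,k)|\le c_1\sqrt\Delta\log(2k)\quad\forall C\in\groups,\ k\in[n],
\]
where $c_1$ is an absolute constant.
\end{lemma}
\begin{proof}
Each $u$ has positions $s_u\le t_u$ such that
\[
P_u(k)=\tfrac12\bigl(\ind{s_u\le k}+\ind{t_u\le k}\bigr).
\]
Number the individuals $1,\dots,n$ by non-decreasing $s_u$. For $a\ge0$, let the \emph{batch} $J_a$ contain those whose number $i$ satisfies $2^a\le\log(2i)<2^{a+1}$. We construct an ordering of each non-empty batch $J=J_a$. Note that $\log(2|J|)<2^{a+1}$. Put
\[
y(k)=\cnt_P(J,k),\qquad d=d_a=\lceil 4c_0\sqrt\Delta\,2^a\rceil .
\]

\emph{Signs.}
For each $C\in\groups\cup\{\users\}$, list $C\cap J$ twice, once by $s_u$ and once by $t_u$. Each individual is in at most $2(\Delta+1)\le4\Delta$ lists. Take signs $\varepsilon_u$ from Lemma~\ref{lem:lists}. Let $\tau(u)=s_u$ if $\varepsilon_u=1$ and $\tau(u)=t_u$ otherwise, and let $S_k=\{u\in J:\tau(u)\le k\}$. For $u\in J$,
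\begin{equation}\label{eq:odd}
\ind{u\in S_k}-P_u(k)=\tfrac12\varepsilon_u\bigl(\ind{s_u\le k}-\ind{t_u\le k}\bigr).
\end{equation}
The sum of~\eqref{eq:odd} over $C\cap J$ is half the difference of two prefix sums. Hence
\begin{equation}\label{eq:tentative}
\bigl||S_k\cap C|-\cnt_P(C\cap J,k)\bigr|\le d\qquad\forall C\in\groups\cup\{\users\}.
\end{equation}
In particular, $y(k)$ lies between the integers $|S_k|-d$ and $|S_k|+d$, so
\begin{equation}\label{eq:size}
\bigl||S_k|-j\bigr|\le d\qquad\text{for }j\in\{\lfloor y(k)\rfloor,\lceil y(k)\rceil\}.
\end{equation}

\emph{Prices.}
For $k<n$, let $\theta_k$ be the value of $w_k$ at the $q$-th member of $J$ in priority order, where $q=\max\{1,\lceil y(k)\rceil\}$. Put $\tilde w_k=w_k-\theta_k$ and
\[
\Gamma=\sum_{k<n}\sum_{u\in J}\tilde w_k(u)\bigl(\ind{u\in S_k}-P_u(k)\bigr).
\]
The prices do not depend on $\varepsilon$. By~\eqref{eq:odd}, replacing $\varepsilon$ with $-\varepsilon$ negates $\Gamma$ and preserves~\eqref{eq:tentative} and~\eqref{eq:size}. We may therefore assume $\Gamma\ge0$.

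\emph{Repair.}
Sort $J$ by $\tau$ and call the prefixes $\Pi_i$, so that $S_k=\Pi_{|S_k|}$. Lemma~\ref{lem:repair} gives an ordering with prefixes $T_j$. Let $j\in\{\lfloor y(k)\rfloor,\lceil y(k)\rceil\}$. Then $q\in\{j,j+1\}$, so at least $j$ members of $J$ have $\tilde w_k\ge0$ and at most $j$ have $\tilde w_k>0$. By~\eqref{eq:size} and part (b) of that lemma,
\begin{equation}\label{eq:gain}
\tilde w_k(T_j)\ge\tilde w_k(S_k).
\end{equation}

\emph{Merging.}
Apply Lemma~\ref{lem:merge} to the batches with their repaired orderings, obtaining $P'$ and $r$. On a batch $J$, the vector $(P'_u(k))_{u\in J}$ is a convex combination of the indicators of $T_{\lfloor y(k)\rfloor}$ and $T_{\lceil y(k)\rceil}$. It has the same sum $y(k)$ as $(P_u(k))_{u\in J}$. So the prices cancel, and~\eqref{eq:gain} gives
\begin{align*}
\sum_{u\in J}w_k(u)\bigl(P'_u(k)-P_u(k)\bigr)
&=\sum_{u\in J}\tilde w_k(u)\bigl(P'_u(k)-P_u(k)\bigr)\\
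&\ge\sum_{u\in J}\tilde w_k(u)\bigl(\ind{u\in S_k}-P_u(k)\bigr).
\end{align*}
The right side sums over $k<n$ to $\Gamma\ge0$. Adding up the batches and using~\eqref{eq:parts}, we get $W(r)\ge W(P')\ge W(P)$.

\emph{Group counts.}
Fix $C$ and $k$. The top $k$ of $r$ meets $J$ in a set $T_j$ with $j$ as in~\eqref{eq:size}. The sets $T_j$ and $\Pi_j$ have equal size and differ by at most $d$ swaps. The sets $\Pi_j$ and $S_k$ are nested and differ by at most $d$ elements. With~\eqref{eq:tentative}, this gives
\[
\bigl||T_j\cap C|-\cnt_P(C\cap J,k)\bigr|\le3d_a .
\]
A batch with $y(k)=0$ contributes no error. At most $2k$ individuals have $s_u\le k$, so every other batch has $2^a\le\log(4k)$. The geometric sum of $3d_a$ over these batches is $O(\sqrt\Delta\log 2k)$.
\end{proof}

Algorithm~\ref{alg:half} summarizes this procedure.

\begin{algorithm}
\small
\DontPrintSemicolon
\caption{Lossless half-integral rounding}\label{alg:half}
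\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\Input{Groups $\groups$; half-integral $P$; Monge $W$}
\Output{A ranking as in Lemma~\ref{lem:half}}
Sort $\users$ by $s_u$ and split it into batches $J_0,J_1,\dots$\;
\ForEach{non-empty batch $J_a$}{
Compute signs $\varepsilon$ by Lemma~\ref{lem:lists}.\;
\lIf{$\Gamma<0$}{$\varepsilon\gets-\varepsilon$}
Sort $J_a$ by $\tau$ and apply Lemma~\ref{lem:repair} with $d=d_a$.\;
}
\Return the merge of the orderings (Lemma~\ref{lem:merge}).
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Suppose first that $\Delta=1$. Apply Lemma~\ref{lem:merge} with the groups as classes, plus one class for the remaining individuals, all in priority order. For each class and each $k$, the matrix $P'$ puts the available mass on the largest values of $w_k$. So $W(P')\ge W(P)$ by~\eqref{eq:parts}, and $r$ is as required.

For general $\Delta$, let $L=\lceil2\log n\rceil$. Consider the doubly stochastic matrices $Q$ with
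\[
\lfloor2^LP_{ui}\rfloor\le 2^LQ_{ui}\le\lceil2^LP_{ui}\rceil\qquad\forall u,i .
\]
This polytope contains $P$. By flow integrality, its vertices have entries in $2^{-L}\mathbb Z$. Start from a vertex $Q$ that maximizes $W$. Then $W(Q)\ge W(P)$, and each count has changed by at most $n^22^{-L}\le1$.

For $\ell=L,\dots,1$ we remove one binary digit. Suppose that $2^\ell Q$ is integral. Its row and column sums are even, so each row and each column has an even number of odd entries. Pair the odd entries within each row, and call the pairs in row $u$ the \emph{tokens} of $u$. Separately, pair them within each column, and call the pairs in column $i$ the \emph{seats} at $i$. Number the seats by non-decreasing $i$.

Each odd entry belongs to one token and one seat. Joining these with weight $\frac12$ defines a half-integral fractional ranking $H$ of the tokens on the seats. A token of $u$ inherits the groups and the priority of $u$, with ties broken arbitrarily, and it has utility $W(u,i)$ in a seat at $i$. This utility is Monge, because the difference between consecutive seats is a possibly empty sum of functions $w_k$. There are at most $n^2/2$ tokens. Let $\rho$ be their ranking from Lemma~\ref{lem:half}.

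Let $\bar H$ and $\bar\rho$ be the matrices on $\users\times[n]$ obtained by summing over the tokens of each individual and the seats at each position. Replace $Q$ by
\[
Q'=Q+2^{1-\ell}(\bar\rho-\bar H).
\]
Subtracting $2^{1-\ell}\bar H$ removes exactly $2^{-\ell}$ wherever $2^\ell Q$ is odd. So $Q'\ge0$ and $2^{\ell-1}Q'$ is integral. The row and column sums are unchanged, and $W(Q')\ge W(Q)$.

A column has at most $2^\ell$ odd entries, so the first $k$ positions hold at most $2^{\ell-1}k$ seats. Hence this step changes each top-$k$ count by at most $2^{1-\ell}c_1\sqrt\Delta\,(\ell+\log k)$. After the step $\ell=1$ the matrix is a ranking, and the total change is at most
\[
1+c_1\sqrt\Delta\sum_{\ell\ge1}2^{1-\ell}(\ell+\log k)=1+c_1\sqrt\Delta\,(4+2\log k).
\]
We may take $c=1+4c_1$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

A nearly logarithmic error is needed even if we drop all guarantees to individuals. Define the \emph{deviation} of $r$ from $P$ as the maximum of $|\cnt_r(C,k)-\cnt_P(C,k)|$ over all $C\in\groups$ and $k$.

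\begin{theorem}\label{thm:gap}
Let $h\ge2$ be an integer.
\begin{enumerate}
\item[(a)] There are groups with $\Delta=3$ on $n\le h^{O(h)}$ individuals, and a fractional ranking from which every ranking has deviation greater than $h/7$.
\item[(b)] For every $\Delta\ge3$ there are groups on $n\le(h\Delta)^{O(h)}$ individuals, and a fractional ranking from which every ranking has deviation $\Omega(\sqrt{\Delta h})$.
\end{enumerate}
\end{theorem}

The bound in (a) is $\Omega(\log n/\log\log n)$. Part (b) with $h=2$ gives $\Omega(\sqrt\Delta)$ with $n$ polynomial in $\Delta$, so the exponent of $\Delta$ in Theorem~\ref{thm:main} is optimal. To turn deviations into violations, use the floors and ceilings of the fractional counts as quotas. This loses at most $1$.

One might hope to do better when a valid ranking is known to exist. The next theorem shows that this does not help an efficient algorithm.

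\begin{theorem}\label{thm:hard}
There is a constant $\gamma>0$ such that, for $\Delta=6$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(i)] some ranking is valid;
\item[(ii)] every ranking violates some quota by more than $\gamma\log n/\log\log n$.
\end{enumerate}
\end{theorem}

Both proofs are in the Appendix. The first half of the ranking visits the edges of a tree in preorder, and the second half visits them in postorder. Three prefix counts of one group then determine a sum along a path from the root. Other groups force each node to have a child edge that increases this sum. For Theorem~\ref{thm:hard}, we arrange that the obstruction disappears in two extreme configurations, which serve as the values of a Boolean variable.

\section{Conclusions}\label{sec:conclusions}

Quotas that hold on average can be enforced in every outcome, up to $O(\sqrt\Delta\log2k)$ members of the top $k$, without changing anyone's expected exposure. Maxmin-fair ranking therefore extends to arbitrary overlapping groups.

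Our bounds do not match completely. For fixed $\Delta\ge3$ they differ by a factor of order $\log\log n$. We have not determined the joint dependence on $\Delta$ and $n$, or whether constant violation is possible for $\Delta=2$. We have also made no attempt to optimize the constant $c$ or the running time.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:lists}}\label{app:lists}

We use the partial coloring theorem of Lovett and Meka~\cite{LM15}. Let $v_1,\dots,v_m\in\reals^N$ and $x\in[-1,1]^N$. Let $\delta>0$ be small, and let $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le N/16$. Then a randomized algorithm, in time polynomial in $m$, $N$ and $1/\delta$, finds with probability at least $0.1$ a point $x'\in[-1,1]^N$ such that
\[
|\langle v_j,x'-x\rangle|\le\lambda_j\|v_j\|_2\quad\text{for all }j,
\]
and at least $N/2$ coordinates of $x'$ have absolute value at least $1-\delta$. These conditions can be checked, so we repeat the algorithm until it succeeds.

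\begin{proof}
Start from $x=0$, with a small $\delta\le1/M$ of inverse polynomial size. Call an element $u$ \emph{alive} if $|x_u|<1-\delta$. Let $s$ be the power of two with $32t\le s<64t$.

In a round with $N$ alive elements, restrict $x$ and all lists to these elements. For $i=0,\dots,\log s$, cut each list from its beginning into blocks of length $s2^{-i}$, ignoring an incomplete last block. There are at most $tN2^i/s\le2^iN/32$ blocks of this length. Give their indicator vectors the parameter $\lambda^{(i)}=4\sqrt{i\ln4}$. Since
\[
\sum_{i\ge0}\frac{2^iN}{32}\,4^{-i}=\frac N{16},
\]
the theorem applies.

A prefix of a restricted list is a disjoint union of blocks of length $s$, for which $\lambda^{(0)}=0$, and at most one block of each smaller length. So the round changes its sum by at most
\[
\sum_{i\ge1}\lambda^{(i)}\sqrt{s2^{-i}}=O(\sqrt t).
\]
After at most $\log(2M)$ rounds no element is alive. Replacing each coordinate by its sign changes any sum by at most $M\delta\le1$.
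\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

The following notation serves for both lower bounds. Take the complete $B$-ary tree of depth $h$, where $B\ge2$. It has $m\le2B^h$ edges. Fix a depth-first traversal. Let $\pre(e)\in[m]$ number the edges in the order in which they are entered, and $\post(e)\in[m]$ in the order in which they are left. Let $\rootpath(e)$ be the set of edges from the root down to $e$, inclusive. Just after $e$ is entered, each edge entered so far is either on this path or has been left. So, with $j=\pre(e)$,
\begin{multline}\label{eq:dfs}
\{e':\pre(e')\le j\}\\=\rootpath(e)\ \sqcup\ \{e':\post(e')\le j-|\rootpath(e)|\}.
\end{multline}
We divide the positions into $2m$ consecutive \emph{slots} of equal length. The \emph{front} slots $F_1,\dots,F_m$ come first, followed by the \emph{back} slots $L_1,\dots,L_m$. The \emph{middle} is the end of $F_m$.

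\begin{lemma}\label{lem:tree}
Let $D>0$, and let $A$ be a $0/1$ matrix with $N$ columns, each having at most $b$ ones. There are groups with $\Delta\le b+2$ on at most $mN(4Dm+2)$ individuals, and a fractional ranking $P$, with the following property. If some ranking has deviation at most $D$ from $P$, then there are vectors $\varepsilon_e\in\{\pm1\}^N$, one per edge, such that
\begin{enumerate}
\item[(i)] $\|\sum_e\varepsilon_e\|_\infty\le2D$, summing over the child edges of any node;
\item[(ii)] $\|\sum_eA\varepsilon_e\|_\infty\le6D$, summing over any path from the root.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M$ be the least even integer greater than $4Dm$. The individuals are the triples $(e,x,\kappa)$, where $e$ is an edge, $x\in[N]$ and $\kappa\in[M]$. Each slot has $NM/2$ positions. Under $P$, individual $(e,x,\kappa)$ is uniform on the union of its two \emph{homes} $F_{\pre(e)}$ and $L_{\post(e)}$. This matrix is doubly stochastic. The groups are
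\begin{align*}
G_e&=\{(e,x,\kappa):x\in[N],\ \kappa\in[M]\},\\
S_{p,x,\kappa}&=\{(e,x,\kappa):e\text{ is a child edge of node }p\},\\
R_{i,\kappa}&=\{(e,x,\kappa):e\text{ is any edge},\ A_{ix}=1\}.
\end{align*}

Suppose that $r$ has deviation at most $D$. Then $G_e$ has at most $D$ members before its front home, $2D$ between its homes, and $D$ after its back home. So at most $4Dm<M$ individuals are away from home. Fix a $\kappa$ whose individuals are all at home. Let $\varepsilon_e(x)=1$ if $(e,x,\kappa)$ is in its front home, and $\varepsilon_e(x)=-1$ otherwise.

At the middle, $\cnt_r-\cnt_P$ for $S_{p,x,\kappa}$ is half the sum of $\varepsilon_e(x)$ over the child edges of $p$. This gives (i).

For $R_{i,\kappa}$, the differences at the ends of $F_j$ and $L_j$ are respectively
\[
\tfrac12\sum_{\pre(e)\le j}(A\varepsilon_e)_i\qquad\text{and}\qquad\tfrac12\sum_{\post(e)>j}(A\varepsilon_e)_i .
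\]
So the sum of $(A\varepsilon_e)_i$ over a preorder prefix, including the sum over all edges, has absolute value at most $2D$. By subtraction, the sum over a postorder prefix has absolute value at most $4D$. Now~\eqref{eq:dfs} gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
In each part we choose parameters for which (i) and (ii) cannot both hold.

(a) Take $A=(1)$, $B=h$ and $D=h/7$. Since $2D<B$, (i) gives each internal node a child edge of sign $+1$. Following such edges yields a path with sum $h>6D$, contrary to (ii).

(b) Let $N$ be the largest power of two not exceeding $\Delta-2$. Let $H$ be a Hadamard matrix of order $N$, and $E$ the all-ones matrix of the same order. Form $A$ by stacking $(E+H)/2$ on $(E-H)/2$. It has $2N$ rows, and each column has $N$ ones. For every sign vector $\varepsilon$,
\[
\|A\varepsilon\|_2^2=\tfrac12\bigl(\|E\varepsilon\|_2^2+\|H\varepsilon\|_2^2\bigr)\ge N^2/2 .
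\]
Take $B=hN$ and $D=\sqrt{hN}/17$, so that $B=289D^2$.

Let $Z$ be the sum of $A\varepsilon_e$ along the path to an internal node. By (ii), $\|Z\|_1\le12DN$. By (i), the mean of $A\varepsilon_e$ over the child edges of that node has $\ell_\infty$ norm at most $2DN/B$. So the mean of $\|Z+A\varepsilon_e\|_2^2$ over these edges is at least
\[
\|Z\|_2^2+\frac{N^2}2-\frac{48D^2N^2}{B}\ \ge\ \|Z\|_2^2+\frac{N^2}4 .
\]
Hence some path to a leaf has a sum of squared norm at least $hN^2/4$. But (ii) bounds this squared norm by $2N(6D)^2=\frac{72}{289}hN^2$, which is smaller.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
We reduce from positive 1-in-3 SAT, which is NP-complete~\cite{Sch78}. Each clause is a set of three variables, and exactly one of them must be true. Let $\nu$ be the number of variables plus the number of clauses. We may assume that $\nu$ is large. Use the tree and slots of Appendix~\ref{app:gap} with
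\[
D=\Bigl\lceil\frac{\log\nu}{\log\log\nu}\Bigr\rceil,\qquad h=20D,\qquad B=h^3 .
\]
Then $m\le\nu^{O(1)}$, and the tree has $m/B$ internal nodes. Put $K=6Dm+\nu$ and $Q=Km/B$. Since $\log Q=O(\log\nu)=O(h\log h)$, for large $\nu$ we have
\begin{equation}\label{eq:slack}
(2\log Q+1)D\le B/12 .
\end{equation}

\emph{Individuals.}
Each variable owns $K$ \emph{copies}. Let $M$ be the total number of copies. Each copy has a \emph{positive} and a \emph{negative} individual for each edge $e$. The homes of the positive one are $F_{\pre(e)}$ and $L_{\post(e)}$. The homes of the negative one are $F_{\pre(e)}$ and $L_{\pre(e)}$. Every slot has $M$ positions. Thus $n=2mM$ lies between $\nu$ and $\nu^{O(1)}$, and $D=\Omega(\log n/\log\log n)$.

For each variable, number the pairs (copy, internal node) by $1,\dots,Q$. For the $i$-th pair, let $X_i$ be the $B$ positive individuals of that copy on the child edges of that node. Let $Y_i$ be the corresponding negative individuals.

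\emph{Groups and quotas.}
The following quotas are equalities. All other quotas are the trivial bounds $0$ and $n$.
\begin{enumerate}
\item For each slot, the $2M$ individuals with a home there form a group. For a front slot, its count is $0$ just before the slot, and $M$ at the end of the slot and at the middle. For a back slot, its count is $M$ at the middle and just before the slot, and $2M$ at the end of the slot.
\item Each copy is a group, with count $j$ at the end of the $j$-th slot, for $1\le j\le2m$.
\item For each variable, the sets $X_i\cup Y_i$ for $i\ge1$ and $X_i\cup Y_{\lfloor i/2\rfloor}$ for $i\ge2$ are groups, with count $B$ at the middle.
\item Each clause selects one set $X_i$ from each of its variables. No set is selected twice, which is possible since $Q\ge\nu$. The union of the three sets is a group, with count $B$ at the middle.
\end{enumerate}
An individual lies in two groups of the first kind, one of the second, and at most three of the last two kinds. So $\Delta\le6$.

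\emph{Completeness.}
Take a satisfying assignment. For a true variable, send all positive individuals to their front homes and all negative ones to their back homes. For a false variable, do the opposite. Each copy then puts exactly one individual in each slot, so we obtain a ranking, and quotas (1) and (2) hold. In each group of kind (3) or (4), exactly one of the constituent sets is in the front half. The ranking is valid.

\emph{Soundness.}
Suppose that a ranking violates no quota by more than $D$. By (1), for each slot, at most $3D$ individuals with a home there lie elsewhere in the same half. So at most $6Dm<K$ individuals are away from home. Each variable therefore has a \emph{clean} copy, all of whose individuals are at home.

Fix a variable. Let $x_i$ and $y_i$ count the members of $X_i$ and $Y_i$ in the front half, and put $\xi=x_1/B$. By (3), $|x_i+y_i-B|\le D$, and $|x_i-x_{\lfloor i/2\rfloor}|\le2D$ for $i\ge2$. Therefore
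\begin{equation}\label{eq:close}
\begin{split}
|x_i-\xi B|&\le2D\log Q,\\
|y_i-(1-\xi)B|&\le(2\log Q+1)D .
\end{split}
\end{equation}
We claim that $\xi\le1/12$ or $\xi>2/3$.

Suppose not. Then~\eqref{eq:slack} and~\eqref{eq:close} give $x_i>0$ and $y_i\ge B/4$ for all $i$. In a clean copy, let $\alpha(e)$ and $\beta(e)$ indicate whether the positive and the negative individual of $e$ are in the front half. Since all $x_i>0$, we can walk from the root to a node of depth $h-1$ along edges with $\alpha=1$.

The $B$ child edges of this node are consecutive in preorder. Split them into runs of $h$ consecutive edges. Since all $y_i\ge B/4$, some run $R$ has $\beta(R)\ge h/4$. Let $e^*$ be its last edge and $j=\pre(e^*)$. Then $R=\{e:j-h<\pre(e)\le j\}$, and $\rootpath(e^*)$ has $h$ edges.

Quota (2) at the end of $F_j$ gives
\[
\sum_{\pre(e)\le j}\alpha(e)+\sum_{\pre(e)\le j}\beta(e)\le j+D .
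\]
The copy has $2(j-h)$ individuals with a home in $L_1,\dots,L_{j-h}$. By (2), at most $j-h+2D$ of them lie in these slots. The others are in the front half, so
\[
\sum_{\post(e)\le j-h}\alpha(e)+\sum_{\pre(e)\le j-h}\beta(e)\ge j-h-2D .
\]
Subtracting and using~\eqref{eq:dfs}, we obtain
\[
h-1+h/4\le\alpha(\rootpath(e^*))+\beta(R)\le h+3D .
\]
Since $h=20D$, this says $5D\le3D+1$, which is false. The claim follows.

Declare a variable true if its value $\xi$ exceeds $2/3$. By (4), \eqref{eq:close} and~\eqref{eq:slack}, the three values in any clause have a sum within $(6\log Q+1)D/B\le1/4$ of $1$. With no true variable the sum would be at most $1/4$. With two or more it would exceed $4/3$. So every clause has exactly one true variable.

Thus an unsatisfiable formula yields an instance in which every ranking has violation greater than $D=\Omega(\log n/\log\log n)$.
\end{proof}

\end{document}
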